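\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A Short Proof of Strong Convergence for a Tikhonov Regularized Primal-dual Dynamical System in Separable Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Zheng and Teo studied a Tikhonov regularized second-order plus first-order primal-dual dynamical system for separable convex optimization. They proved that the primal trajectory converges strongly to the minimal norm solution along a sequence of times. They also proved that the whole trajectory converges if it eventually stays inside, or outside, the ball whose radius is the norm of that solution. We give a short, self-contained proof of this theorem under the same hypotheses. It consists of one energy inequality, which depends on a radius and is applied with two radii, and a standard weak compactness lemma. Neither the Tikhonov approximation curve nor strong convexity is used. The same inequality yields their convergence rates. We also show by an example that the ball condition cannot be removed.
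\end{abstract}

\section{Introduction}

Let $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ be real Hilbert spaces. Given continuously differentiable convex functions $f:\mathcal X\to\mathbb R$ and $g:\mathcal Y\to\mathbb R$, bounded linear operators $A:\mathcal X\to\mathcal Z$ and $B:\mathcal Y\to\mathcal Z$, and $b\in\mathcal Z$, consider the separable problem
\begin{equation}\label{P}
\min_{x\in\mathcal X,\,y\in\mathcal Y}\ \Phi(x,y):=f(x)+g(y)\qquad\text{s.t.}\qquad Ax+By=b.
\end{equation}
We are interested in inertial dynamics that select its solution of minimal norm.

For unconstrained problems, the basic inertial models are the heavy ball system of Polyak \cite{Polyak} and the system with vanishing damping of Su et al.\ \cite{SBC}. Attouch and Czarnecki \cite{AC} add a vanishing Tikhonov term to the former. Attouch et al.\ \cite{ACR} add it to the latter and obtain
\[
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\nabla f(x(t))+\epsilon(t)x(t)=0.
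\]
Both papers prove strong convergence results for slowly decreasing $\epsilon$ by distinguishing cases according to the position of the trajectory relative to a ball.

For linear equality constraints, He et al.\ \cite{HHF} couple a second-order primal equation with a first-order dual equation, and Zhu et al.\ \cite{ZHF} regularize a system of this type with vanishing damping. For problem \eqref{P}, Sun, Zheng and Teo \cite{SZT} propose the system
\begin{equation}\label{DS}
\left\{
\begin{aligned}
&\ddot x+\gamma\dot x+\beta(t)\big(\nabla f(x)+A^\top\lambda+A^\top(Ax+By-b)+\epsilon(t)x\big)=0,\\
&\ddot y+\gamma\dot y+\beta(t)\big(\nabla g(y)+B^\top\lambda+B^\top(Ax+By-b)+\epsilon(t)y\big)=0,\\
&\dot\lambda-\beta(t)\big(A(x+\delta\dot x)+B(y+\delta\dot y)-b\big)=0,
\end{aligned}
\right.
\end{equation}
where $t\ge t_0>0$, $\gamma$ is the damping, $\delta$ the extrapolation coefficient, $\beta$ the time scaling and $\epsilon$ the regularization function. Their strong convergence theorem \cite[Theorem 5.1]{SZT}, restated below as Theorem \ref{main}, is the subject of this paper.

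The proof in \cite{SZT} is the only one we know of, and it follows the scheme of \cite{ACR,ZHF}. After a Lyapunov computation for each block of variables, it introduces the Tikhonov approximation curve, that is, the curve of minimizers of the regularized Lagrangian. It quotes the convergence of this curve, compares the trajectory with the curve by strong convexity, and gives a convergence argument for each of three positions of the trajectory. The same scheme is used in the recent work of Li et al.\ \cite{LXHZ} on a related system.

Two other recent papers obtain convergence without a ball condition in different settings. Li and Xiao \cite{LX} treat a finite-dimensional primal-dual system with damping proportional to $\sqrt{\epsilon(t)}$. Li, He and Xiao \cite{LHX} treat unconstrained problems with $\epsilon(t)=c/t^p$. They already dispense with the Tikhonov curve, by combining the projection property of the minimal norm solution with a strict decay inequality for the energy. These results do not cover the theorem of \cite{SZT}. In fact, we will see that under its hypotheses the whole trajectory need not converge.

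The contributions of this paper are the following.
\begin{itemize}
\item[(i)] We prove \cite[Theorem 5.1]{SZT} from a single energy inequality, valid whenever the norm of the primal trajectory stays at least $r$. With $r=0$, it shows that the primal-dual gap vanishes. With $r$ equal to the minimal norm, it bounds the norm of the trajectory. Control of the gap and of the norm is enough for strong convergence, so there is no curve to track and a single compactness argument covers all positions of the trajectory.
\item[(ii)] We recover from the same computation all the rates and integral estimates of \cite[Theorem 4.1]{SZT}.
\item[(iii)] We show that the ball condition cannot be dropped, even for scalar variables.
\end{itemize}

Section \ref{s2} fixes the notation and proves the compactness lemma. Section \ref{s3} contains the energy inequality and the rates, and Section \ref{s4} the strong convergence theorem. The example is in Section \ref{s5}. The proof of the main theorem uses only Section \ref{s2} and Proposition \ref{energy}.

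\section{Preliminaries}\label{s2}

We work in the Hilbert space $\mathcal X\times\mathcal Y$ and write $u=(x,y)$, $\|u\|^2=\|x\|^2+\|y\|^2$ and $Mu=Ax+By$. Let $S$ be the solution set of \eqref{P}. The augmented Lagrangian and its set of saddle points are
\begin{gather*}
\mathcal L(u,\lambda)=\Phi(u)+\langle\lambda,Mu-b\rangle+\tfrac12\|Mu-b\|^2,\\
\Omega=\{(u,\lambda):\ \nabla\Phi(u)+M^\top\lambda=0,\ Mu=b\}.
\end{gather*}
As in \cite{SZT}, we assume throughout that $\Omega\ne\emptyset$, that $\beta:[t_0,+\infty)\to(0,+\infty)$ and $\epsilon:[t_0,+\infty)\to[0,+\infty)$ are continuously differentiable, and that
\begin{equation}\label{H}
\delta>0,\qquad \kappa:=\gamma\delta-1\ge0,\qquad 0\le\delta\dot\beta\le\beta,\qquad \dot\epsilon\le0.
\end{equation}
A solution of \eqref{DS} means a classical solution on $[t_0,+\infty)$. If $\nabla f$ and $\nabla g$ are Lipschitz continuous, the Cauchy--Lipschitz theorem provides exactly one for any initial data.

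Fix $(u^*,\lambda^*)\in\Omega$. The primal-dual gap is
\begin{equation}\label{gap}
G(u):=\mathcal L(u,\lambda^*)-\mathcal L(u^*,\lambda^*)=G_0(u)+\tfrac12\|Mu-b\|^2,
\end{equation}
where $G_0(u):=\Phi(u)-\Phi(u^*)+\langle\lambda^*,Mu-b\rangle$. The convex function $G_0$ and its gradient vanish at $u^*$, so $G\ge G_0\ge0$. Since $G_0=\Phi-\Phi(u^*)$ on the feasible set, we have $S=\{u:G(u)=0\}$. This set is nonempty, closed and convex, and so has a unique element of minimal norm, $\operatorname{proj}_S0$. Every point of $S$ minimizes $G_0$ and therefore forms a saddle point with $\lambda^*$. In particular, we may choose $u^*=\operatorname{proj}_S0$.

The next lemma is the classical compactness argument of Tikhonov regularization. It is implicit in Cases II and III of the proof in \cite{SZT}.

\begin{lemma}\label{compact}
Let $u^*=\operatorname{proj}_S0$. If $G(u_n)\to0$ and $\limsup_n\|u_n\|\le\|u^*\|$, then $\|u_n-u^*\|\to0$.
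\end{lemma}

\begin{proof}
The sequence is bounded. Continuous convex functions are weakly lower semicontinuous, so the limit $v$ of any weakly convergent subsequence satisfies $G(v)=0$ and $\|v\|\le\|u^*\|$. Thus $v=u^*$. It follows that $u_n\rightharpoonup u^*$, and
\[
\limsup_n\|u_n-u^*\|^2=\limsup_n\|u_n\|^2-\|u^*\|^2\le0.\qedhere
\]
\end{proof}

\section{Asymptotic Properties of the Dynamical System}\label{s3}

Let $(u,\lambda)$ be a solution of \eqref{DS} and let $(u^*,\lambda^*)\in\Omega$. For $r\ge0$, define the following functions of $t$:
\begin{align*}
z&:=u-u^*+\delta\dot u, &
Q&:=\frac1{2\delta}\|z\|^2+\frac{\kappa}{2\delta}\|u-u^*\|^2+\frac12\|\lambda-\lambda^*\|^2,\\
V_r&:=G(u)+\frac\epsilon2\big(\|u\|^2-r^2\big), &
E_r&:=Q+\delta\beta V_r.
\end{align*}
For $r=0$ and $r=\|u^*\|$, the function $E_r$ agrees, up to normalization, with the energies of \cite{SZT}, which build on that of \cite{HHF}.

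\begin{proposition}\label{energy}
Let $r\ge0$ and $T\ge t_0$, and suppose that $\|u(t)\|\ge r$ for all $t\ge T$. Then, for all $t\ge T$,
\begin{equation}\label{key}
0\le\delta\beta(t)V_r(t)\le E_r(t)\le E_r(T)+\frac{\|u^*\|^2-r^2}{2}\int_T^t\beta(s)\epsilon(s)\,ds.
\end{equation}
\end{proposition}

\begin{proof}
Put $\xi:=\nabla G(u)+\epsilon u$. System \eqref{DS} reads
\[
\dot z=-\kappa\dot u-\delta\beta\big(\xi+M^\top(\lambda-\lambda^*)\big),\qquad \dot\lambda=\beta Mz.
\]
When we differentiate $Q$, the two terms containing $M$ cancel, and we get
\begin{equation}\label{dQ}
\dot Q=-\frac\kappa\delta\langle z,\dot u\rangle-\beta\langle\xi,z\rangle+\frac\kappa\delta\langle u-u^*,\dot u\rangle=-\kappa\|\dot u\|^2-\beta\langle\xi,z\rangle.
\end{equation}
On $[T,+\infty)$ we have $V_r\ge0$ and
\begin{equation}\label{two}
V_r\le\langle\xi,u-u^*\rangle+\frac\epsilon2\big(\|u^*\|^2-r^2\big),\qquad \dot V_r\le\langle\xi,\dot u\rangle.
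\end{equation}
The first inequality is the gradient inequality for the convex function $G+\frac\epsilon2\|\cdot\|^2$. The second holds because $\dot\epsilon\,(\|u\|^2-r^2)\le0$. Since $\delta\dot\beta\le\beta$, it follows that
\begin{equation}\label{dV}
\frac{d}{dt}(\delta\beta V_r)\le\beta\big(V_r+\delta\dot V_r\big)\le\beta\langle\xi,z\rangle+\frac{\beta\epsilon}2\big(\|u^*\|^2-r^2\big).
\end{equation}
Add \eqref{dQ} and \eqref{dV}, integrate from $T$ to $t$, and use $\kappa\ge0$ and $Q\ge0$.
\end{proof}

The choice $r=0$ is always admissible. When $\beta\epsilon$ is integrable, it gives the convergence rates.

\begin{theorem}[{\cite[Theorem 4.1]{SZT}}]\label{rates}
In addition to \eqref{H}, suppose that $\gamma\delta>1$, that $\int_{t_0}^{+\infty}\beta\epsilon\,dt<+\infty$, and that $\nabla f$ and $\nabla g$ are Lipschitz continuous. Then every solution $(u,\lambda)$ of \eqref{DS} is bounded, and the following hold for each $(u^*,\lambda^*)\in\Omega$, where $u^*=(x^*,y^*)$.
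\begin{enumerate}
\item[\rm(i)] As $t\to+\infty$, we have $G(u(t))=\mathcal O(1/\beta(t))$, and each of
\[
|\Phi(u)-\Phi(u^*)|,\quad\|Mu-b\|,\quad\|\nabla f(x)-\nabla f(x^*)\|,\quad\|\nabla g(y)-\nabla g(y^*)\|
\]
is $\mathcal O\big(1/\sqrt{\beta(t)}\big)$.
\item[\rm(ii)] The functions $\|\dot u\|^2$, $(\beta-\delta\dot\beta)G(u)$, $\beta\|Mu-b\|^2$ and $\beta\epsilon\|u-u^*\|^2$ are integrable on $[t_0,+\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{key} with $r=0$, both $Q$ and $\beta G(u)$ are bounded. Since $\kappa>0$, the solution is bounded.

(i) Let $l>0$ be a Lipschitz constant of $\nabla G_0=\nabla\Phi-\nabla\Phi(u^*)$. The descent lemma gives
\[
0\le G_0\big(u-l^{-1}\nabla G_0(u)\big)\le G_0(u)-\frac1{2l}\|\nabla G_0(u)\|^2.
\]
Together with \eqref{gap}, this yields
\begin{gather*}
\|\nabla\Phi(u)-\nabla\Phi(u^*)\|^2\le2lG(u),\qquad\|Mu-b\|^2\le2G(u),\\
|\Phi(u)-\Phi(u^*)|\le G(u)+\|\lambda^*\|\,\|Mu-b\|.
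\end{gather*}
The rates follow, because $G(u)=\mathcal O(1/\beta)$ and $\beta\ge\beta(t_0)>0$.

(ii) We keep the terms discarded in the proof of Proposition \ref{energy}, with $r=0$. By convexity of $G_0$,
\[
\langle\nabla G(u),u-u^*\rangle\ge G_0(u)+\|Mu-b\|^2=G(u)+\tfrac12\|Mu-b\|^2,
\]
so $\frac12\|Mu-b\|^2$ may be added to the left side of the first inequality in \eqref{two}. The two sides of the first inequality in \eqref{dV} differ by $(\beta-\delta\dot\beta)V_0\ge(\beta-\delta\dot\beta)G(u)$. Hence
\[
\dot E_0+\kappa\|\dot u\|^2+(\beta-\delta\dot\beta)G(u)+\frac\beta2\|Mu-b\|^2\le\frac{\|u^*\|^2}{2}\beta\epsilon.
\]
As $E_0\ge0$, integration proves the first three claims. The fourth holds because $u$ is bounded.
\end{proof}

\section{Strong Convergence Results}\label{s4}

We now prove the main theorem. Lipschitz continuity of the gradients is not needed.

\begin{theorem}[{\cite[Theorem 5.1]{SZT}}]\label{main}
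In addition to \eqref{H}, suppose that
\begin{equation}\label{slow}
\int_{t_0}^{+\infty}\epsilon(t)\,dt<+\infty\qquad\text{and}\qquad\lim_{t\to+\infty}\beta(t)\epsilon(t)=+\infty.
\end{equation}
Let $(x,y,\lambda)$ be a solution of \eqref{DS}, and put $u=(x,y)$, $u^*=\operatorname{proj}_S0$ and $R=\|u^*\|$. Then
\[
\liminf_{t\to+\infty}\|u(t)-u^*\|=0.
\]
If, for some $T\ge t_0$, either $\|u(t)\|\le R$ for all $t\ge T$ or $\|u(t)\|\ge R$ for all $t\ge T$, then
\[
\lim_{t\to+\infty}\|u(t)-u^*\|=0.
\]
\end{theorem}

\begin{proof}
Since $\epsilon$ is bounded, $\beta(t)\to+\infty$. Proposition \ref{energy} with $r=0$ gives
\[
0\le\delta G(u(t))\le\frac{E_0(t_0)}{\beta(t)}+\frac{R^2}{2}\int_{t_0}^t\frac{\beta(s)}{\beta(t)}\,\epsilon(s)\,ds\longrightarrow0,
\]
by dominated convergence, as $\beta(s)\le\beta(t)$ and $\epsilon$ is integrable. By Lemma \ref{compact}, $u(\tau_n)\to u^*$ strongly along every sequence $\tau_n\to+\infty$ such that
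\begin{equation}\label{good}
\limsup_n\|u(\tau_n)\|\le R.
\end{equation}

If $\|u\|\ge R$ on some interval $[T,+\infty)$, Proposition \ref{energy} with $r=R$ and $G\ge0$ give
\begin{equation}\label{norm}
\|u(t)\|^2\le R^2+\frac{2E_R(T)}{\delta\beta(t)\epsilon(t)}\longrightarrow R^2,
\end{equation}
so every sequence $\tau_n\to+\infty$ satisfies \eqref{good}. If there is no such interval, then $\|u(\tau_n)\|<R$ along some sequence $\tau_n\to+\infty$. In either case the lower limit is zero. Finally, if $\|u\|\le R$ on $[T,+\infty)$, then again every sequence satisfies \eqref{good}.
\end{proof}

\begin{remark}
In \cite{SZT}, the bound on $E_R$ is converted by strong convexity into a bound on the distance from $u(t)$ to the minimizer of $G+\frac{\epsilon(t)}2\|\cdot\|^2$; see \cite[Proposition 5.1]{SZT}. The convergence of these minimizers is then imported from the literature. Inequality \eqref{norm} replaces all of this: the excess $\|u\|^2-R^2$ already appears in the energy and can be read off from it.
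\end{remark}

\begin{remark}
For the lower limit, and for trajectories that stay in the ball, the condition $\beta\epsilon\to+\infty$ can be weakened to $\beta\to+\infty$ and $\int_{t_0}^{+\infty}\beta\epsilon\,dt=+\infty$. Indeed, the first paragraph of the proof still applies. If $\|u(t)\|\ge r>R$ for all large $t$, the right side of \eqref{key} tends to $-\infty$, which is impossible. Hence some sequence satisfies \eqref{good}. For $\beta(t)=t^q$ and $\epsilon(t)=c/t^p$, with $c>0$ and $t_0\ge\delta q$, this enlarges the range $1<p<q$ to $1<p\le q+1$. A related lower limit result for an unconstrained system is \cite[Theorem 3.3]{LHX}.
\end{remark}

\section{An Example on the Ball Condition}\label{s5}

In view of \cite{LHX,LX}, one may ask whether \eqref{H} and \eqref{slow} alone force $u(t)\to u^*$. They do not. In the example below, the Tikhonov term pulls the trajectory slightly out of $S$, and a sudden drop of $\epsilon$ releases the stored potential energy.

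\begin{example}\label{ex}
Let $\mathcal X=\mathcal Y=\mathcal Z=\mathbb R$, $f(x)=\frac12(1-x)_+^2$, $g=0$, $A=0$, $B=1$ and $b=0$, where $s_+=\max\{s,0\}$. Then $S=[1,+\infty)\times\{0\}$ and $\operatorname{proj}_S0=(1,0)$, with multiplier $0$. Take $\gamma=\delta=t_0=1$, $\beta(t)=e^t$ and zero initial data. Then $y\equiv\lambda\equiv0$, and \eqref{DS} reduces to
\begin{equation}\label{scalar}
\ddot x+\dot x=e^t\big((1-x)_+-\epsilon(t)x\big).
\end{equation}
\end{example}

\begin{proposition}
In Example \ref{ex}, there is a continuously differentiable function $\epsilon$ satisfying \eqref{H} and \eqref{slow} for which $x(t)$ does not converge to $1$.
\end{proposition}

\begin{proof}
For $k\ge0$, let $a_k=\exp(-3^k)$ and $T_k=6\cdot3^k$, so that $a_{k+1}=a_k^3$ and $e^{T_k}=a_k^{-6}$. We construct $\epsilon$ and $x$ together, starting at $t_0=1$. From time $t_k\le T_k$, keep $\epsilon=a_k$ until the first time $s_k\in[T_k,T_k+1]$ at which $x\le1-a_k/4$; if there is none, let $s_k=T_k+1$. Then let $\epsilon$ decrease smoothly to $a_{k+1}$ on $[s_k,t_{k+1}]$, with zero derivative at both ends. Choose $t_{k+1}\in(s_k,s_k+1]$ so close to $s_k$ that $|x(t_{k+1})-x(s_k)|\le a_k/8$. This is possible because Gronwall's inequality bounds $\dot x$ on $[s_k,s_k+1]$ uniformly over all continuations with $0\le\epsilon\le1$. Note that $t_{k+1}+1\le T_{k+1}$.

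On $[T_k,T_{k+1}]$ we have $a_k^3\le\epsilon\le a_k$, and hence $\beta\epsilon\ge a_k^{-3}$. Since $\sum_ka_kT_{k+1}<+\infty$, both \eqref{H} and \eqref{slow} hold.

For every bounded $C^2$ function $h$ on $[1,+\infty)$, there is a constant $C$ such that
\begin{equation}\label{bump}
\min_J(\ddot h+\dot h)\le C\qquad\text{for every closed interval $J\subset[1,+\infty)$ of length }1.
\end{equation}
Indeed, $\int_J(\ddot h+\dot h)\varphi=\int_Jh(\ddot\varphi-\dot\varphi)$, where $\varphi$ is a translate, supported in $J$, of a fixed smooth nonnegative function with integral $1$.

Suppose that $x(t)\to1$. Then $x$ is bounded, and $\frac12\le x\le2$ on $[T_k,+\infty)$ for large $k$. If $x>1-a_k/4$ throughout $[T_k,T_k+1]$, then \eqref{scalar} gives $-\ddot x-\dot x\ge a_k^{-5}/4$ on this interval. For large $k$, this contradicts \eqref{bump} with $h=-x$. Thus, for large $k$, we have $x(s_k)\le1-a_k/4$ and therefore $f(x(t_{k+1}))\ge a_k^2/128$.

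On $J_k=[t_{k+1},t_{k+1}+1]$ we have $\epsilon=a_k^3$, and the function
\[
W:=\tfrac12e^{-t}\dot x^2+f(x)+\tfrac12a_k^3x^2
\]
satisfies $\dot W=-\frac32e^{-t}\dot x^2\ge-3W$. Hence $W\ge ca_k^2$ on $J_k$, where $c=e^{-3}/128$. Now take $h=x^2/2$. Since $x\ge\frac12$ implies $x(1-x)_+\ge2f(x)$, we obtain on $J_k$, for large $k$,
\[
\ddot h+\dot h=\dot x^2+e^t\big(x(1-x)_+-a_k^3x^2\big)\ge e^t\big(2W-2a_k^3x^2\big)\ge a_k^{-4}(2c-8a_k).
\]
The right side tends to $+\infty$, contrary to \eqref{bump}.
\end{proof}

\section{Conclusions}

The strong convergence theorem of Sun, Zheng and Teo for system \eqref{DS} follows from inequality \eqref{key}, applied with the radii $0$ and $\|\operatorname{proj}_S0\|$, and from Lemma \ref{compact}. Their rates and integral estimates come from the same computation. Example \ref{ex} shows that the ball condition cannot be omitted under their hypotheses. The example relies on abrupt drops of $\epsilon$, and we leave open which regularity assumptions on $\epsilon$ ensure that every primal trajectory of \eqref{DS} converges to the minimal norm solution.

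\begin{thebibliography}{99}
\small

\bibitem{ACR} Attouch, H., Chbani, Z., Riahi, H.: Combining fast inertial dynamics for convex optimization with Tikhonov regularization. J. Math. Anal. Appl. \textbf{457}: 1065--1094 (2018)

\bibitem{AC} Attouch, H., Czarnecki, M.-O.: Asymptotic control and stabilization of nonlinear oscillators with non-isolated equilibria. J. Differ. Equ. \textbf{179}: 278--310 (2002)

\bibitem{HHF} He, X., Hu, R., Fang, Y.P.: ``Second-order primal'' + ``first-order dual'' dynamical systems with time scaling for linear equality constrained convex optimization problems. IEEE Trans. Autom. Control \textbf{67}: 4377--4383 (2022)

\bibitem{LHX} Li, H.L., He, X., Xiao, Y.B.: Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930 (2026)

\bibitem{LX} Li, H.L., Xiao, Y.B.: Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions. arXiv:2609.06420 (2026)

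\bibitem{LXHZ} Li, H.L., Xiao, Y.B., He, X., Zhao, K.: Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization. arXiv:2610.39144 (2026)

\bibitem{Polyak} Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. \textbf{4}: 1--17 (1964)

\bibitem{SBC} Su, W., Boyd, S., Cand\`es, E.J.: A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. J. Mach. Learn. Res. \textbf{17}(153): 1--43 (2016)

\bibitem{SZT} Sun, X., Zheng, L., Teo, K.L.: Tikhonov regularization of second-order plus first-order primal-dual dynamical systems for separable convex optimization. arXiv:2408.06884 (2024)

\bibitem{ZHF} Zhu, T.T., Hu, R., Fang, Y.P.: Tikhonov regularized second-order plus first-order primal-dual dynamical systems with asymptotically vanishing damping for linear equality constrained convex optimization problems. Optimization (2024). doi:10.1080/02331934.2024.2407515

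\end{thebibliography}

\end{document}
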